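# Unavoidable Edge Repetition in Tethered Graph Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-first search explores an unknown graph $G=(V,E)$ by traversing each edge twice. Duncan, Kobourov and Kumar showed that a robot tied to the start node by a rope of length $(1+\alpha)r$, where $r$ is the radius and $\alpha>0$ is fixed, still needs only a constant number of traversals per edge on average. We prove that this guarantee cannot be made to hold edge by edge. With any finite rope length that depends only on $r$, every algorithm traverses some edge of some graph $\Omega(\log r/\log\log r)$ times, even if it knows $r$ and is randomized. For deterministic algorithms with a rope of length $(1+\alpha)r$ and fixed $\alpha$, we force $\Omega(\sqrt{\log n/\log\log n})$ traversals of one edge in a graph with at most $n$ nodes and maximum degree four. Conversely, for unweighted graphs of known radius and $1/r\le\alpha<1$, we give a deterministic algorithm that makes $2|E|+O(|V|/\alpha)$ traversals in total and $O(\alpha^{-1}\log|V|)$ on each edge. For fixed $\alpha$ and known radius, the best deterministic bound per edge therefore lies between two positive powers of $\log|V|$.

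Additional Key Words and Phrases: Graph exploration, tethered robot, congestion, lower bounds

## 1. Introduction

A robot is placed at a node $s$ of an unknown connected graph $G=(V,E)$ and must traverse every edge. It moves along edges and recognizes the places it has seen. Its walk can be measured in two ways:

*Cost.* The total number of edge traversals.

*Load.* The largest number of traversals of a single edge.

Depth-first search (DFS) has cost $2|E|$ because it has load two. A bound on load is the stronger guarantee. It limits the wear on every passage. It also bounds the travel time when edges have delays that the robot cannot see: a walk has load at most $c$ exactly when, for every choice of delays, its duration is at most $c$ times their sum.

A *tethered* robot pays out a rope of length $L$ as it advances, and recovers rope only by retracing its steps. Equivalently, it performs a backtracking search with a stack of depth $L$. Let the *radius* $r$ be the largest distance from $s$ to a node. DFS may need far more rope than $r$. Nevertheless, the Closest First Exploration (CFX) algorithm of Duncan et al. [2006] has cost $2|E|+O(|V|/\alpha)$ with $L=(1+\alpha)r$, for $0<\alpha<1$.

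CFX does not come with a comparable bound on load. It returns to $s$ after each phase, so an edge at $s$ may be used in every phase. Searching one breadth-first layer at a time gives load at most $2r+2$. We ask whether some tethered algorithm has constant load, as DFS does. We show that none does, however long the rope is as a function of $r$.

### 1.1. Previous Work

Betke et al. [1995] introduced exploration with a bounded fuel tank. For general graphs, Awerbuch et al. [1999] obtained cost $O(|E|+|V|^{1+o(1)})$, and Awerbuch and Kobourov [1998] obtained $O(|E|+|V|\log^2|V|)$ using sparse neighborhood covers. Duncan et al. [2006] introduced the tethered model and reached linear cost in both models. Bouchard et al. [2020] adapted their technique to treasure hunting. For a robot with no rope that sees the neighbors of each visited node, Baligacs et al. [2026] give a constant-competitive algorithm for visiting all nodes of a weighted graph.

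The closest lower bound is that of Devismes et al. [2025]. They use an adversary that hides short paths to rule out cost $|E|+O(|V|)$ under a distance or fuel constraint. All these results concern total cost. Since linear cost is achievable for fixed $\alpha$, no lower bound on cost can imply unbounded load in that regime. We know of no earlier superconstant lower bound on load for known radius and fixed $\alpha$.

Per-edge bounds are familiar in distributed computing. Ghaffari and Trygub [2024] compute shortest paths with polylogarithmically many messages per edge, although no single walk or rope is involved there.

We borrow several ideas. Section 3 uses a halving argument of the kind found in lower bounds for online Steiner trees and load balancing [Imase and Waxman 1991; Azar et al. 1995]. Section 5 follows the multiscale approach of the cover-based algorithms. It combines ball growing [Awerbuch 1985] with exponential weights [Aspnes et al. 1997], and it obtains linear cost from the idea, due to CFX, of charging travel to trees of a minimum size.

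### 1.2. Our Results

Throughout, graphs are unweighted and the robot is given $r$.

Our first result (Theorem 3.3) is that, for every finite $L$, every algorithm has load $\Omega(\log r/\log\log r)$ on some graph of radius $r$. The bound does not weaken as $L$ grows. For randomized algorithms it holds with probability arbitrarily close to one. The graphs used are very large.

Our second result (Corollary 4.5) uses much smaller graphs. For every fixed $\alpha>0$, every deterministic algorithm with a rope of length $(1+\alpha)r$ has load $\Omega(\sqrt{\log n/\log\log n})$ on some graph with at most $n$ nodes and maximum degree four.

Our third result (Theorem 5.4) shows that this bound has the right form. For $1/r\le\alpha<1$, a deterministic algorithm achieves load $O(\alpha^{-1}\log|V|)$ while keeping the rope length $(1+\alpha)r$ and the cost $2|E|+O(|V|/\alpha)$ of CFX. A roughly quadratic gap remains between the second and third results.

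Section 2 develops the tools common to both lower bounds. Sections 3, 4 and 5 prove the three results in order, and Section 6 lists open problems.

## 2. Preliminaries

Graphs are finite, simple and connected, and logarithms are binary. Nodes have distinct labels, and the edges at a node have local port numbers. On arriving at a node, the robot sees its label, its degree and the port of entry.

The rope is a stack of at most $L$ edges. A *forward* step traverses any incident edge and pushes it. A *backward* step retraces the top edge and pops it. The load of an edge is the number of steps made on it so far.

LEMMA 2.1. *For any times $t\le t'$, some subsequence of the steps made between them forms a walk of length at most $2L$ from the robot's position at time $t$ to its position at time $t'$.*

PROOF. Choose a moment in $[t,t']$ when the rope is shortest. Take the steps that rewind the rope of time $t$ down to this length. Follow them by the steps that lay the remaining part of the rope of time $t'$. □

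### 2.1. Traps

Fix positive integers $c$ and $L$. An adversary maintains a connected rooted graph with *stubs*, which are half-edges whose other ends are undecided. Stubs count toward degrees, and the distance to a stub is the distance to its node.

The adversary may join a stub to another stub, possibly in a new piece of graph. It must do so before the robot takes that stub. To *close* a stub is to join it to a new leaf. A *strategy* is a deterministic rule for these actions, and it acts only at its start and in response to steps in its graph. The *size* of its graph is the number of nodes plus stubs.

A *play* is a tethered walk from the root. It is *legal* while the rope has length at most $L$ and all loads are at most $c$. All statements about strategies refer to legal plays.

Suppose that a connected part $X$ of the graph is attached to the rest only by bridges and is first entered at its root. Whenever the robot leaves $X$, it can return only at the same node, and its steps in $X$ are undone in stack order. These steps therefore form a legal play in $X$. Hence strategies can be run independently behind bridges.

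A *trap* of *reach* $h$ and size $N$ is a strategy whose graph always has size at most $N$ and always has a stub within distance $h$ of the root.

An algorithm *fails* on a graph if it stops, or makes an illegal step, before it has traversed every edge. A trap need not have small radius, and the next lemma repairs this.

LEMMA 2.2. *Suppose that there is a trap of reach $h\ge1$ and size $N\ge\max(h,2)$. Put $M=4N^{L/h+2}$.*

(a) *If $r\ge4h+4$, there is a finite family of graphs of radius $r$ such that every deterministic algorithm fails on one of them.*

(b) *Suppose also that the degrees in the trap are at most three, and at most two at the root. If $r\ge4h+2\log M+8$, the graphs can be chosen with maximum degree four and at most $17M+r$ nodes.*

PROOF. Start a trap at $s$. Give each node of each trap one extra stub. When the robot takes an extra stub, extend it to a path of $h$ edges that ends at the root of a new trap. Every node is then always within distance $2h$ of a stub.

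Call the first trap generation zero. A trap of generation $i$ is at distance at least $ih$ from $s$, so no generation exceeds $L/h+1$. The number of nodes is at most
$$(N+h)\sum_{0\le i\le L/h+1}N^i\le M.$$
In particular, there are only finitely many legal plays.

Run the algorithm against this strategy until it stops or is about to make an illegal step. Then join each stub to its own leaf of a new rooted tree of depth $D$. For (a), use a star, so $D=1$. For (b), there are at most $4M$ stubs. Use a complete binary tree with $D=\lceil\log 4M\rceil$, which has at most $16M$ nodes.

Every node is within distance $2h+1+D$ of the root of this tree. It is thus within distance $4h+2+2D\le r$ of $s$. Hang a path from the root of the tree to make the radius exactly $r$.

On the resulting graph the algorithm repeats the same steps. It fails, because the former stubs have not been traversed. With labels and ports assigned in order of creation, the graph depends only on the play, so the family is finite. □

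### 2.2. Vines

A *connector* is a connected graph with exactly two stubs, its *entrance* and its *exit*. Its *span* is the distance between them. Both lower bounds turn connectors containing an edge of load $j$ into a connector containing an edge of load $j+1$. The robot can pause wherever it likes, so the new connector must be available whenever it pauses. The following strategy arranges this.

Fix an integer $q\ge1$. A *wire* starts at a stub, which is its first *current* stub. The first $q$ times that the robot takes the current stub, we join it to the entrance of a fresh connector, whose exit becomes current. The next time, we join it to a new node, called a *junction*, and the wire is *complete*. The $q+1$ edges formed in this way are the *links* of the wire.

A *vine* begins as a single junction, its root. Every junction is created with two free stubs, and each of them starts a wire. Complete wires arrange the junctions in a rooted tree, so we may speak of the children and the depth of a junction. Whenever a wire starting at $u$ is completed, we close the current stubs of all wires that start neither at $u$ nor at a child of $u$. The vine is *ready* once some wire is complete.

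A ready vine can be *cut* at any time, as follows. Suppose that the last wire completed runs from $u$ to $v$, and call it the *separating wire*. The exit is the current stub of a wire starting at $v$. If the other wire starting at $u$ is incomplete, its current stub is the entrance. Otherwise, the entrance is the current stub of a wire starting at the other child of $u$. All remaining stubs are closed.

LEMMA 2.3. *Suppose that all connectors used by a vine have span at most $d$, where $d\ge1$.*

(a) *At most four wires start at each depth.*

(b) *Cutting is well defined and produces a connector of span at most $12qd$. Every path in the vine from entrance to exit passes through all links and connectors of the separating wire.*

(c) *Until it is ready, the vine has a stub within distance $3qd$ of its root. If it is cut at the moment it becomes ready, the entrance is within this distance.*

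PROOF. Let $u$ be the start of the last completed wire. By induction, the wires that have a current stub are exactly the incomplete wires starting at $u$ and both wires starting at each child of $u$. Thus the stubs required for a cut exist. Moreover, $u$ changes only by moving to one of its children. All junctions of a given positive depth therefore have the same parent, which gives (a).

A wire can be followed in at most $q(d+1)+1\le3qd$ steps. The entrance and exit are each within two wires of $u$. Contracting every connector turns the vine into a tree, in which the separating wire lies between the entrance and the exit. This gives (b). For (c), take an incomplete wire starting at the root. □

## 3. A Lower Bound for Ropes of Any Length

A connector that the robot has already explored has an old access route. The robot may use this route to avoid the heavily loaded edge, and a long rope allows long detours. We will arrange that any use of an old route is itself progress for the adversary.

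### 3.1. Auxiliary Games

For $0\le j\le c$, a *$j$-connector* is a connector of span at most $12^j$ with a bridge that separates the entrance from the exit and already has load at least $j$.

In the game $\Gamma_j$, the adversary may call for a fresh $j$-connector at any time. It receives an arbitrary one, attached to nothing. A strategy is *bounded* if the numbers of nodes and stubs it creates, and of connectors it calls for, are bounded in terms of $c$ and $L$. A *$j$-trap* of reach $h$ is a bounded strategy in $\Gamma_j$ that always has a stub within distance $h$ of its root.

Joining a root to the entrance of a $c$-connector gives a $c$-trap of reach $12^c+1$, since no legal play reaches the exit. At the other extreme, a single edge with a stub at each end is a $0$-connector. A $0$-trap therefore gives an ordinary trap. We will descend from $j=c$ to $j=0$.

In this section every vine has $q=1$. It hangs from the rest of the graph by one edge at its root, called its *gate*.

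LEMMA 3.1. *In $\Gamma_j$ with $j<c$, a vine is bounded. When it is cut, it forms a $(j+1)$-connector if its gate is disregarded.*

PROOF. A junction of depth $t\ge1$ is at distance at least $t$ from the root, and it is created as the robot steps onto it. Depths are thus at most $L$, and Lemma 2.3(a) gives boundedness.

Consider the connector on the separating wire. Until the robot took its exit, it was attached only by its entrance. The robot therefore crossed its bridge, which now has load at least $j+1$. By Lemma 2.3(b), this edge separates the entrance of the vine from its exit, and the span is at most $12^{j+1}$. □

### 3.2. Combs

For $0\le k\le c+1$, a *$k$-comb* consists of a path, called its *spine*, together with one vine for each interior node of the spine. The spine has $2^{c+1-k}$ edges, each of load at least $k$. Each interior node has exactly one further edge, which is the gate of a ready, uncut vine.

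A *$k$-builder* of reach $g$ is a bounded strategy that may, after some step, *finish*. Until then it has a stub within distance $g$ of its root. On finishing, it names a $k$-comb and a stub outside the comb, called the *seed*, within distance $g$ of the root. It closes all other stubs outside the comb. The vines of the comb continue to run.

LEMMA 3.2. *Let $j<c$, and suppose that there is a $(j+1)$-trap of reach $h$. For each $0\le k\le c+1$, there is a $k$-builder in $\Gamma_j$ of reach $g_k=12^c+k(h+2)$.*

PROOF. For $k=0$, take a path of $2^{c+2}$ edges starting at the root, and hang a vine from each interior node. Finish when the last vine becomes ready. Up to and including that moment, Lemma 2.3(c) provides a stub of this vine within distance
$$2^{c+2}+3\cdot12^j\le12^c$$
of the root. Take such a stub as the seed. One half of the path does not carry this vine at an interior node, and it is the spine of a $0$-comb.

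Now suppose that we have a $k$-builder, where $k\le c$. Let $m$ bound the number of connectors that the $(j+1)$-trap calls for. Join a new root by bridges to $m+1$ copies of the $k$-builder. While one of them is unfinished, there is a stub within distance $1+g_k$. Close the seeds of the first $m$ copies to finish, and keep their combs.

When the last copy finishes, join its seed to the root of the $(j+1)$-trap and begin to simulate that trap. Whenever it calls for a connector, take an unused one of the $m$ combs and cut the vine at the middle of its spine. By Lemma 3.1, this supplies a $(j+1)$-connector. The new builder finishes as soon as, in some used comb, every edge of one half of the spine has been traversed since the cut.

We must check that the simulation is valid until then. Let $X$ be the graph of the simulated trap, including the cut vines. The only edges leaving $X$ are the edge formed from the seed and the gates of the cut vines. At the time of a cut, the robot is in $X$ or in the last copy of the $k$-builder, so it is outside the comb concerned.

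After the cut, any journey between the middle of that spine and either end makes the builder finish. Thus the robot first enters $X$ at its root, and whenever it leaves $X$ it can return only by the same edge.

Some rope may already lie in a vine when it is cut. On the stack, that rope is followed by a journey from the middle of the spine to an end. It cannot be rewound before the builder finishes. Every backward step in $X$ therefore undoes a forward step of the simulation. We conclude that the steps in $X$ form a legal play of $\Gamma_{j+1}$.

Consequently $X$ has a stub within distance $1+g_k+1+h=g_{k+1}$ of the new root. This remains true after the finishing step, which is made outside $X$. Take that stub as the seed. The traversed half of the spine has $2^{c-k}$ edges, each of load at least $k+1$, and the vines at its interior nodes are uncut. It is the spine of a $(k+1)$-comb. The whole strategy is assembled from boundedly many bounded strategies, so it is bounded. □

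### 3.3. Analysis

THEOREM 3.3. *Let $c\ge1$ and $r\ge5(12c+36)^c$ be integers, and let $L$ be any positive integer.*

(a) *Every deterministic algorithm that explores all graphs of radius $r$ with a rope of length $L$ has load greater than $c$ on one of them.*

(b) *For every randomized algorithm with a rope of length $L$ and every $\varepsilon>0$, there is a graph of radius $r$ on which the probability of completing the exploration with load at most $c$ is less than $\varepsilon$.*

PROOF. A $(c+1)$-comb has an edge of load at least $c+1$, so a $(c+1)$-builder never finishes in a legal play. Lemma 3.2 thus turns a $(j+1)$-trap of reach $h\ge12^c$ into a $j$-trap of reach
$$12^c+(c+1)(h+2)\le(c+3)h.$$
Starting from the $c$-trap, we obtain a trap of reach $h=(c+3)^c(12^c+1)$. Since $r\ge4h+5$, Lemma 2.2(a) gives (a).

For (b), let $\mathcal F$ be the family that Lemma 2.2(a) provides for radius $r-1$. Join a new start node to the start nodes of $m$ independent, uniformly random members of $\mathcal F$, using disjoint ranges of labels. The resulting graph has radius $r$.

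Fix a deterministic algorithm. For the $i$th member, let $\phi_i$ be the best possible probability of completing a legal exploration of that member alone, given the steps and observations made in it so far. Initially $\phi_i\le1-1/|\mathcal F|$.

Conditioned on the history, the members remain independent. Each step changes the record of at most one member, and by optimality it cannot increase that member's $\phi_i$ in expectation. Hence $\prod_i\phi_i$ is a nonnegative supermartingale. It equals one when the algorithm succeeds, so the probability of success is at most $(1-1/|\mathcal F|)^m$.

For large $m$ this is less than $\varepsilon$. Averaging over the coins of a randomized algorithm gives a fixed graph with the same bound. □

The condition on $r$ allows $c=\Omega(\log r/\log\log r)$, with an absolute implied constant.

## 4. Small Graphs of Bounded Degree

The nested simulations of Section 3 use very many nodes. When $L=O(r)$, we can instead make the old access routes so long that only a few detours fit on the rope at once.

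Let $\rho\le L$ be a positive integer, and set
$$p=2\lfloor2L/\rho\rfloor+4,\qquad q=cp^2,\qquad d_j=(12q)^j.$$
Let $P$ be the power of two with $4L<P\le8L$. We assume that $\rho\ge d_{c+1}$. These choices give
$$p\ge8,\qquad (p/2-1)\rho>2L,\qquad cp\le q\le L,\qquad P\le2p\rho\le\rho^2. \tag{1}$$
All vines in this section use this value of $q$.

### 4.1. The Construction

For $1\le j\le c+1$ we define a strategy called a *$j$-gadget*, which grows a distinguished *main vine*. The gadget is ready when its main vine is ready. To cut the gadget, we cut the main vine and close all stubs of the gadget other than the entrance and exit.

A $1$-gadget is a path of $\rho$ edges from its root to the root of its main vine. The connectors of this vine are single edges.

A $(j+1)$-gadget starts as a complete binary tree with $P^4$ leaves. Each leaf is the root of a $j$-gadget, called a *subgadget*, and the edge above the leaf is its gate. The $P$ subtrees rooted at depth $\log P$ are *sectors*, numbered modulo $P$. The subtrees rooted at depth $3\log P$ are *regions*. Sectors and regions include their subgadgets. Each sector has $P^2$ regions, and each region has $P$ subgadgets.

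The last subgadget to become ready is the *starter*. We cut it at that moment, close its exit, and join its entrance to the root of a new main vine.

When a wire starting at depth $t$ needs its first connector, it reserves $p$ regions $R_0,\dots,R_{p-1}$ in sector $t\bmod P$. These regions must not have been reserved before and must not contain the starter. For $1\le i\le q$, the wire obtains its $i$th connector by cutting a fresh subgadget of $R_{i\bmod p}$. It needs only $cp<P$ subgadgets from each region.

Thus each wire winds repeatedly around its own cycle of regions, while the main vine winds around the cycle of sectors. The first winding raises a load, and the second prevents the robot from exhausting the supply of connectors.

### 4.2. Analysis

We prove the following properties of a $j$-gadget by induction on $j$.

(G1) Its size is at most $P^{5j}$. Its degrees are at most three, and at most two at the root.

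(G2) Until it is ready, it has a stub within distance $h_j=\rho+4j\log P+d_j$ of its root. If it is cut at the moment it becomes ready, the entrance is within this distance.

(G3) When cut, it is a connector of span at most $d_j$. Inside the gadget, the entrance and exit are at distance at least $\rho$ from the root. There is a *marked* edge of load at least $j$ such that every path in the gadget from entrance to exit that avoids this edge has length at least $\rho$.

In the next two lemmas, we assume these properties for $j$ and consider a $(j+1)$-gadget. Each subgadget is attached only by its gate until it is cut, so the assumption applies to it.

LEMMA 4.1. *The main vine never reaches depth $cP^2$, and no wire runs out of regions.*

PROOF. Before that depth is reached, at most $4cP$ wires use any one sector, by Lemma 2.3(a). By (1), $4cPp+1\le P^2$, so there are enough regions until then.

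Assign position $i$ to the nodes of sector $i$. Assign position $t\bmod P$ to a junction of the main vine of depth $t$, and to any leaves that close its stubs. Call the $P$ edges above the sectors *special*, together with the edge from the starter to the main vine. Every other edge at a node with a position changes the position by at most one modulo $P$.

Suppose that depth $cP^2$ is reached. Consider the first arrivals at junctions of depths $P/2,P,\dots,cP^2$. They delimit $2cP-1$ time intervals. Special edges are traversed at most $c(P+1)<2cP-1$ times, so some interval contains no such traversal. Lemma 2.1 gives a walk of length at most $2L<P/2$ that avoids special edges and changes the position by $P/2$. This is impossible. □

LEMMA 4.2. *Every complete wire of the main vine has a connector whose marked edge has load at least $j+1$.*

PROOF. Otherwise, none of these marked edges has been traversed since its subgadget was cut.

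Let $U$ be the union of the regions reserved by the wire. Before the wire is completed, only $p+1$ edges leave $U$: the edges above the regions and the first link. Consider the moments just after the robot first takes the links into connectors $p/2,p,\dots,q$. They delimit $2cp-1>c(p+1)$ intervals. During one of these, the robot stays in $U$.

In that interval it travels between $R_0$ and $R_{p/2}$. Let $W$ be the walk given by Lemma 2.1. Inside $U$, the only edges between regions are links, and they join cyclically consecutive regions. Hence $W$ crosses at least $p/2-1$ regions, entering each from one neighboring region and leaving it for the other.

The part of such a crossing inside the region has an entrance node at one end and an exit node at the other. There are two cases.

*Case 1.* It leaves the subgadget in which it starts. It must do so through the root of that subgadget, so its length is at least $\rho$ by (G3).

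*Case 2.* It stays in one subgadget. The steps of $W$ occur in their original order, and this part follows a link incident to the subgadget. It therefore takes place after the cut and avoids the marked edge. Its length is again at least $\rho$ by (G3).

Thus $W$ has length at least $(p/2-1)\rho>2L$, a contradiction. □

LEMMA 4.3. *Properties (G1)–(G3) hold for $1\le j\le c+1$. The $(c+1)$-gadget is a trap of reach $3\rho$ and size $P^{5(c+1)}$.*

PROOF. A $1$-gadget is a tree, so its vine has depth at most $L$. Its size is at most $\rho+1+4(L+1)(2q+2)\le P^5$. Mark any link of the separating wire. The remaining claims for $j=1$ follow from the construction and Lemma 2.3.

Consider a $(j+1)$-gadget. By Lemma 4.1, its main vine has at most $2cP^2$ junctions. Closing a stub does not change the size, so the size is at most
$$P^4+P^4P^{5j}+6cP^2\le P^{5(j+1)}.$$
The degree bounds follow from the construction. This proves (G1).

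Before the main vine starts, an unready subgadget has a stub within distance $4\log P+h_j$ of the root. Afterward, Lemma 2.3(c) gives the bound $4\log P+h_j+1+3qd_j\le h_{j+1}$. This proves (G2).

For (G3), Lemma 2.3(b) bounds the span. Mark an edge supplied by Lemma 4.2 on the separating wire. The new entrance and exit lie at junctions or at exit nodes of cut subgadgets. Consider a path from one of them that uses the gate of a subgadget. Before its first such gate, the path runs inside that subgadget from its entrance or exit node to its root. Its length is therefore at least $\rho$. This covers all paths to the new root.

A path from the new entrance to the new exit that uses no such gate passes through every connector of the separating wire. If it avoids the marked edge, its length is at least $\rho$ by induction. This proves (G3).

Finally, a ready $(c+1)$-gadget would have an edge of load at least $c+1$. It is thus never ready, and (G2) always provides a stub. Since $12q\ge768$, we have $c+1\le(\log\rho)/9$ and $\rho>2^{19}$. By (1),
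$$h_{c+1}\le2\rho+8(c+1)\log\rho\le2\rho+\log^2\rho\le3\rho.\qquad\square$$

THEOREM 4.4. *Let $K\ge1$, and let $c\ge1$, $r$ and $L$ be integers with $r\ge16(2^{16}cK^2)^{c+1}$ and $r\le L\le Kr$. Every deterministic algorithm that explores all graphs of radius $r$ with a rope of length $L$ has load greater than $c$ on such a graph with maximum degree four and $r^{O(cK)}$ nodes.*

PROOF. Take $\rho=\lfloor r/16\rfloor$. Then $L/\rho\le17K$, so $p\le72K$ and $12q\le2^{16}cK^2$. Hence $\rho\ge d_{c+1}$, as required.

Apply Lemma 2.2(b) with $h=3\rho$ and $N=P^{5(c+1)}$. By (1), $L/h+2\le p/3$, and so
$$\log M\le2+\tfrac{10}{3}\,p(c+1)\log\rho\le7cp\log\rho.$$
Since $7cp\le q\le\sqrt\rho/12$, this is at most $\rho$. Thus $4h+2\log M+8\le16\rho\le r$, and the lemma applies. The number of nodes is at most $17M+r=r^{O(cK)}$. □

For fixed $K$, the least admissible $r$ has $\log r=O(c\log c)$ as $c$ grows. The graph then has $2^{O(c^2\log c)}$ nodes. Solving for $c$ gives the following.

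COROLLARY 4.5. *Fix $\alpha>0$. For all large $n$, every deterministic exploration algorithm that is given $r$ and uses a rope of length $(1+\alpha)r$ has load $\Omega(\sqrt{\log n/\log\log n})$ on some graph with at most $n$ nodes and maximum degree four.*

## 5. Exploration with Logarithmic Load

Let $1/r\le\alpha<1$ and $b=\lfloor\alpha r/5\rfloor$. If $b=0$, then $r<5/\alpha$. Searching one layer at a time then uses a rope of length $r+1$, has load $O(1/\alpha)$, and costs $2|E|+O(|V|/\alpha)$. We assume from now on that $b\ge1$. We first bound the load and then reduce the cost.

### 5.1. Ranked Ball Exploration

A node is *complete* if all its edges have been explored. To *tour* a tree is to traverse it depth-first, returning with the rope as it was.

Put $\sigma_i=2^{i-1}$. Every node $u$ has a *rank* and a counter $\kappa(u)$, both initially zero. Rank $i\ge1$ will certify that all nodes at distance less than $\sigma_i$ from $u$ are complete. The *weight* of $u$ is
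$$w(u)=(3/2)^{\kappa(u)}\,18^{-\mathrm{rank}(u)},$$
and the weight of a set is the sum over its nodes. The following procedure is called with the robot at $v$.

```
raise(v, i)
  if rank(v) ≥ i, return
  if i = 1
    traverse each unexplored edge at v and step back
    rank(v) ← 1 and return
  let H be the subgraph of G induced by the nodes of rank < i
  let B_t be the ball of radius t·σ_{i-1} around v in H
  for t = 0, 1, 2, ...
    tour a shortest-path tree of B_t in H, rooted at v,
      calling raise(u, i-1) at each node u
    if t ≥ 1 and w(B_t) ≤ 2·w(B_{t-1}), exit the loop
  for each u in B_t, add to κ(u) the number of these tours that visited u
  for each u in B_{t-1}, rank(u) ← i
```

The graph $H$ includes undiscovered nodes, and the recursive calls do not change it.

The Ranked Ball Exploration (RBX) algorithm keeps a guess $\nu$ for $|V|$, initially $r+1$. Let $\Lambda=6+6\log\nu$, and let $I\ge1$ be the largest integer with $\Lambda(\sigma_I-1)\le b$. For $t=0,\dots,\lceil r/\sigma_I\rceil$, RBX tours a shortest-path tree of the ball of radius $t\sigma_I$ around $s$, calling `raise`$(u,I)$ at each node $u$. If it ever sees more than $\nu$ nodes, it rewinds, discards its map, ranks and counters, and restarts with the guess $\nu^2$.

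### 5.2. Analysis

LEMMA 5.1. *Every tree is known before it is toured. If $u$ has rank $i\ge1$, then every node at distance less than $\sigma_i$ from $u$ in $G$ is complete.*

PROOF. The claim for rank one is immediate. Consider a call with $i\ge2$. After tour $t$, all nodes of $B_t$ have rank $i-1$. By induction, all paths of length at most $\sigma_{i-1}$ from $B_t$ are known. This determines the next tree. The same argument applies to the tours from $s$.

At the end of the call, let $u\in B_{t-1}$, and take any path of length less than $\sigma_i$ from $u$ to a node $x$. If the path contains a node outside $H$, that node already certifies that $x$ is complete. Otherwise, follow the path for $\sigma_{i-1}$ edges, or to its end if it is shorter. We reach a node of $B_t$ at distance less than $\sigma_{i-1}$ from $x$, so again $x$ is complete. □

LEMMA 5.2. *During the run with guess $\nu$, every counter is $O(\log\nu)$, and `raise` starts tour $t$ only if $t\le\Lambda$.*

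PROOF. We first show that no update increases the total weight. This is clear for $i=1$. In a call with $i\ge2$, the nodes of $B_t$ have rank $i-1$ after tour $t$, so later recursive calls leave their weights unchanged.

Suppose that the loop ends at $t$, and put $W=w(B_{t-1})$. The earlier tests failed, so $w(B_{t-1-k})\le2^{-k}W$ for $0\le k\le t-1$. A node whose first ball is $B_{t-1-k}$ is visited by $k+2$ tours and gains one rank. The new weight of $B_{t-1}$ is therefore at most
$$\frac1{18}\sum_{k\ge0}(3/2)^{k+2}\,2^{-k}\,W=\frac W2.$$
The set $B_t\setminus B_{t-1}$ has weight at most $W$ and is visited by one tour. It gains at most $W/2$. The total weight thus does not increase.

Each node is discovered with weight one, so the known nodes have total weight at most $\nu$. All ranks are at most $I$, and $I\le1+\log\nu$ because $\sigma_I\le r$. Hence $(3/2)^{\kappa(u)}\le\nu\,18^I$, which bounds the counters.

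If tour $t\ge1$ is started, then $\nu\ge w(B_{t-1})\ge2^{t-1}18^{-I}$. This gives $t\le1+\log\nu+5I\le\Lambda$. □

LEMMA 5.3. *RBX explores $G$ with load $O(\alpha^{-1}\log|V|)$. Just before it takes an unexplored edge, its rope has length at most $r+b$.*

PROOF. In the last run, the final tour from $s$ visits and completes every node. A tour from $s$ uses at most $r$ rope. By Lemma 5.2, the tours nested within it add at most
$$\Lambda(\sigma_1+\dots+\sigma_{I-1})=\Lambda(\sigma_I-1)\le b.$$

In one run, an edge is traversed twice when it is explored, and at most twice by each tour that visits its endpoints. The maximality of $I$ gives $2\Lambda\sigma_I>b+1>\alpha r/5$. There are therefore $O(\Lambda/\alpha)$ tours from $s$.

The tours through a node $u$ in finished calls are counted by $\kappa(u)$. At a restart, some calls may still be pending. They contribute at most $I$ unfinished tours. Only the pending call with index $\mathrm{rank}(u)+1$ can have finished tours through $u$, and it has at most $\Lambda+1$ of them.

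The load of a run is thus $O(\alpha^{-1}\log\nu)$. The value of $\log\nu$ doubles at each restart, and every guess is at most $|V|^2$. Summing over the runs proves the lemma. □

THEOREM 5.4. *Let $G=(V,E)$ be an unknown unweighted graph with given radius $r$, and let $1/r\le\alpha<1$. A deterministic robot with a rope of length $(1+\alpha)r$ can explore $G$ with cost $2|E|+O(|V|/\alpha)$ and load $O(\alpha^{-1}\log|V|)$.*

PROOF. The robot simulates RBX in memory. It moves only when the simulation is about to take an edge, at some node $u$, that the real robot has not explored. We call this an *event*. The robot keeps a collection of edge-disjoint trees covering all known nodes that it has not really completed. Initially the only tree is $\{s\}$.

At an event, the robot first makes its rope equal to the simulated rope. To do so, it rewinds to their longest common prefix and lays the rest. The simulation has made all these steps since the previous event, so their total load is at most that of RBX.

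The robot then removes from the collection a tree containing $u$, and tours it. From each incomplete node of this tree, it runs DFS on unexplored edges to depth $b$, stepping back at once from any node seen before. Every node of the toured tree becomes complete, so the simulation can continue.

In each such search, the edges that discover new nodes form a tree. If this tree has fewer than $b$ edges, all its nodes are complete. Otherwise, we split it into edge-disjoint trees with between $b$ and $3b$ edges and add them to the collection. To split it, take a lowest node with at least $b$ edges below it. Each branch there has at most $b$ edges, so we can detach branches with between $b$ and $2b$ edges in total. We do this as long as more than $3b$ edges remain.

The rope never exceeds $(r+b)+3b+b\le(1+\alpha)r$. Each edge is traversed twice by the searches and at most twice by the tours. The load therefore exceeds that of RBX by at most four.

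The searches cost $2|E|$. The trees consist of discovery edges, so together they have fewer than $|V|$ edges, and their tours cost less than $2|V|$. There are at most $1+|V|/b$ events, and adjusting the rope costs at most $2(r+b)$ per event. Since $b\ge\alpha r/10$, the adjustments and the final rewinding cost $O(|V|/\alpha)$. □

## 6. Conclusion and Open Problems

A rope slightly longer than the radius lets a robot match DFS, up to a constant factor, in total cost. We have shown that no rope length depending only on the radius lets it do so on every edge. Several questions remain.

— For fixed $\alpha$ and known radius, the optimal deterministic load on graphs with at most $n$ nodes is $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. What is the correct exponent of $\log n$?

— As a function of $r$ alone, the optimal load is $\Omega(\log r/\log\log r)$ and $O(r)$. Is $o(r)$ possible with a rope of length $O(r)$?

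— The randomized bound of Theorem 3.3 uses very large graphs. Does Corollary 4.5 hold for randomized algorithms?

— Our lower bounds use the stack discipline of the rope. Is constant load possible for a robot that is only required to know a path of length at most $(1+\alpha)r$ back to $s$?
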